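\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark}{Remark}
\newcommand{\A}{\mathbf{A}}
\newcommand{\Ab}{\bar{\mathbf{A}}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Kop}{\mathscr{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\Pr}{\mathbb{P}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}

\title{Sharp conditions on the embedding dimension\\ for universally consistent vertex classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

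\begin{document}
\maketitle

\begin{abstract}
We determine the embedding dimensions for which adjacency spectral embedding, followed by least squares classification, is universally consistent on latent position graphs. Consider a graph on $n$ vertices with sparsity factor $D/n$ and any universal kernel as its link function. The classifier in dimension $d$ is universally consistent if and only if $D\to\infty$, $d\to\infty$, $d/n\to0$ and $\log(n/d)=o(D^2\log D)$. Thus no spectral gap is needed, the degree may diverge arbitrarily slowly, and very sparse graphs need more dimensions than dense graphs. Sufficiency extends to convex surrogate losses and to indefinite, discontinuous link functions. When enough vertices are labeled and enough are unlabeled, the classifier is strongly consistent.
\end{abstract}

\section{Introduction}\label{sec:intro}

A pattern recognition problem is specified by the joint distribution of a feature $X\in\mathcal X$ and a label $Y\in\{-1,1\}$, and a classifier is trained on independent copies of this pair. The classifier is \emph{universally consistent} if its probability of error tends to the Bayes risk $L^*$ whatever the distribution. It is \emph{strongly} consistent if the conditional probability of error, given the training data, tends to $L^*$ almost surely \cite{DGL}.

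We study the problem in which the features $X_1,\dots,X_n$ are seen only through a latent position graph, where vertices $i$ and $j$ are adjacent with probability $\rho_n\kappa(X_i,X_j)$. The average degree is of order $D_n=n\rho_n$. A standard procedure for such data is Algorithm~\ref{alg}.

\begin{algorithm}[ht]
\caption{Linear classification of the embedded vertices}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input}: An adjacency matrix $\A$, the labels on a set $T\subset[n]$, a dimension $d$, a convex loss $\varphi$ and a convex set $\mathcal C\subset\R\times\R^d$.
\STATE \textit{Step 1}: Collect the $d$ leading eigenvalues of $\A$ in a diagonal matrix $\mathbf S$, and orthonormal eigenvectors for them in $\mathbf U$. Let $Z_i$ be row $i$ of $\Z=\mathbf U|\mathbf S|^{1/2}$.
\STATE \textit{Step 2}: Minimize $\sum_{i\in T}\varphi(Y_i(b+\langle w,Z_i\rangle))$ over $(b,w)\in\mathcal C$.
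\STATE \textit{Step 3}: Give $j\notin T$ the label $1$ if $b+\langle w,Z_j\rangle>0$, and the label $-1$ otherwise.
\end{algorithmic}
\end{algorithm}

Tang, Sussman and Priebe \cite{TSP} established universal consistency of this procedure when $\rho_n=1$, the link function $\kappa$ is a universal kernel, and $d$ is selected by searching for a large gap in the spectrum of $\A$. They point out two limitations: the consistency is not strong, and $d$ cannot be prescribed beforehand. Their error bound is at least of order $\delta_d^{-2}d^{3/2}n^{-1/2}$, where $\delta_d\le1/d$ is an eigenvalue gap, so it is useful only for $d=o(n^{1/7})$. They sketch an extension to polylogarithmic degrees and leave indefinite link functions open.

We find exactly which dimensions work. For every universal kernel on an infinite compact metric space, the least squares version of Algorithm~\ref{alg}, with one unlabeled vertex, is universally consistent if and only if
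\begin{equation}\label{eq:cond}
D_n\to\infty,\qquad d_n\to\infty,\qquad \frac{d_n}{n}\to0,\qquad
\frac{\log(n/d_n)}{D_n^2\log D_n}\to0 .
\end{equation}
The last condition is automatic when $D_n\gg\sqrt{\log n/\log\log n}$, and then every diverging $d_n=o(n)$ works. In sparser graphs it is a \emph{lower} bound on the dimension. For example, if $D_n=\log\log n$, then $d_n\sim n/\log n$ is universally consistent and $d_n\sim n^{0.99}$ is not. The reason is that vertices of high degree create uninformative eigenvalues at the top of the spectrum, and the embedding has to reach past them.

The sufficiency result holds much more widely. It covers convex surrogate losses, the norm-constrained class without intercept that is used in \cite{TSP}, and link functions that are neither continuous nor positive definite. If, for instance, a fixed proportion of the vertices is labeled, then \eqref{eq:cond} gives strong consistency, which removes both limitations mentioned above.

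Section~\ref{sec:frame} describes the model and earlier work. Section~\ref{sec:feat} identifies the coordinates of the feature map that can be recovered from $\Z$ by a linear map. Section~\ref{sec:class} contains the classification theorems, and Section~\ref{sec:concl} discusses the choice of $d$ from the data and the questions that remain.

\section{Framework}\label{sec:frame}

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)$, where $X$ has distribution $F$ on a measurable space $\mathcal X$. Put
\[
\eta(x)=\Pr[Y=1\mid X=x],\qquad f_0=2\eta-1,\qquad L^*=\E\min\{\eta(X),1-\eta(X)\}.
\]
Let $\kappa:\mathcal X^2\to[0,1]$ be symmetric and measurable, let $\rho_n\in(0,1]$, and set $D_n=n\rho_n$. Define $\K$ by $K_{ij}=\rho_n\kappa(X_i,X_j)$ for $i\ne j$ and $K_{ii}=0$. Given all the positions and labels, $\A$ is a symmetric matrix with zero diagonal whose entries $A_{ij}$, $i<j$, are independent Bernoulli variables with means $K_{ij}$. We write $\Ab=\A/D_n$.

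The operator
\[
\Kop g(x)=\int\kappa(x,y)g(y)\,dF(y)
\]
is compact and self-adjoint on $L^2(F)$, and $\|\Kop g\|_\infty\le\|g\|_{L^2(F)}$. In particular, its orthonormal eigenfunctions $\psi_j$ with nonzero eigenvalues $\lambda_j$ are bounded. The feature map of $\kappa$ is $x\mapsto(|\lambda_j|^{1/2}\psi_j(x))_j$.

The leading eigenvalues in Algorithm~\ref{alg} are those of largest modulus, and ties are broken by any rule that depends only on $\A$. When $\Kop$ is positive semidefinite, one may instead take the algebraically largest eigenvalues, as in \cite{TSP}; we allow this everywhere except in Theorem~\ref{thm:iff}. Let $\mathcal V\subset\R^n$ be the column space of $\Z$, and let $\mathcal W$ be the span of $\mathcal V$ and the all-ones vector $\mathbf 1$. The orthogonal projections onto these spaces are $\Pi_{\mathcal V}$ and $\Pi_{\mathcal W}$.

We write $\X=(X_1,\dots,X_n)$ and $g(\X)=(g(X_i))_{i\le n}$. The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix, and $\|v\|_n=n^{-1/2}\|v\|$. We often omit the index $n$ from $d_n$, $D_n$ and $\rho_n$. Constants never depend on $n$, and all asymptotic results also hold along subsequences.

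\subsection{Related work}

Universal consistency for random dot product graphs was proved by Sussman, Tang and Priebe \cite{STP}, and an out-of-sample version of \cite{TSP} is given in \cite{TPP}. Spectral embedding with indefinite kernels of infinite rank is studied in \cite{Lei,RD}. The most refined results known to us in that setting are the row-wise bounds of Tang and Cape \cite{TC}. They allow a growing dimension, but they require a gap at that dimension and $D_n=\Omega(\log n)$. For low-rank models, Taing and Levin \cite{TL} show that the latent positions can still be estimated when the dimension is moderately too large, and they ask about the consequences for subsequent inference. Gjorgjevski et al.\ \cite{GKBD} obtain rates for local averaging when the link is a function of distance.

The spectral results above compare the embedding with a population counterpart. For $d$ close to $n$ no such comparison is available, so we work with the column space of $\Z$. The idea that regression on eigenvectors can be analyzed without convergence of the eigenvectors appears in the work of Green, Balakrishnan and Tibshirani \cite{GBT} on neighborhood graphs.

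Krivelevich and Sudakov \cite{KS} showed that stars govern the largest eigenvalue of a very sparse random graph. Benaych-Georges, Bordenave and Knowles \cite{BBK} located the top $n^{1-\epsilon}$ eigenvalues and found the scale $\sqrt{\log n/\log\log n}$ below which the eigenvalues of a blockmodel cease to be outliers. Our Proposition~\ref{prop:count} follows their strategy of combining stars with the concentration theorem of Le, Levina and Vershynin \cite{LLV}. It also reaches the indices between $n^{1-\epsilon}$ and $o(n)$, which are the relevant ones when the degree diverges slowly. The usual remedies for these eigenvalues are to trim the graph or to change the matrix \cite{FO,Krz,LLV}. Our results concern the unmodified adjacency matrix.

\section{Linear estimation of feature maps}\label{sec:feat}

For $D_n>1$ define
\[
\theta_n=\biggl(\frac{\log(n/d_n)}{D_n^2\log D_n}\biggr)^{1/2}.
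\]
The main result of this section says that $\theta_n$ acts as a cutoff in the spectrum of $\Kop$. Eigenfunctions above the cutoff lie asymptotically in the column space of $\Z$, and those below it are asymptotically orthogonal to that space.

\begin{theorem}\label{thm:span}
Suppose that $D_n\to\infty$, $d_n\to\infty$ and $\theta_n\to\theta\in[0,\infty]$. Let $\psi$ be a bounded function with $\Kop\psi=\lambda\psi$.
\begin{itemize}
\item[(a)] If $|\lambda|>\theta$, there are a constant $C$ and vectors $w\in\R^{d_n}$, determined by $(\A,\X)$, such that for each $\varepsilon>0$, with probability tending to one,
\begin{equation}\label{eq:span}
\|\Z w-\psi(\X)\|_n\le\varepsilon,\qquad \|w\|\le C\rho_n^{-1/2},\qquad \|\Z w\|_\infty\le C\rho_n^{-1}.
\end{equation}
When $\theta=0$, the probability is $1-O(n^{-2})$.
\item[(b)] Suppose that $\Kop\ne0$ and $\theta>0$. If $|\lambda|<\theta$, then $\|\Pi_{\mathcal V}\psi(\X)\|_n\to0$ in probability. Moreover, for every bounded $g$ and every $\tau\in(0,\theta)$,
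\begin{equation}\label{eq:miss}
\|\Pi_{\mathcal V}g(\X)\|_n\le\tau^{-1}\|\Kop g\|_{L^2(F)}+o_{\Pr}(1).
\end{equation}
\end{itemize}
\end{theorem}

The proof has two parts. First, $\psi(\X)$ is an approximate eigenvector of $\Ab$ as soon as the degree diverges, even if $\A$ does not concentrate in spectral norm. It is therefore carried by the eigenvectors of $\Ab$ with eigenvalues near $\lambda$. Second, a count of the large eigenvalues of $\Ab$ tells us whether these eigenvectors are retained.

\begin{lemma}\label{lem:action}
If $D_n\to\infty$ and $g$ is bounded, then for each $\varepsilon>0$,
\[
\Pr\bigl[\|\Ab g(\X)-(\Kop g)(\X)\|_n>\varepsilon\bigr]=O(n^{-2}).
\]
\end{lemma}

\begin{proof}
Assume that $|g|\le1$ and $D\ge1$. Entry $i$ of $\K g(\X)/D$ is $n^{-1}\sum_{j\ne i}\kappa(X_i,X_j)g(X_j)$. By Hoeffding's inequality given $X_i$ and a union bound, every such entry is within $\varepsilon/3$ of $\Kop g(X_i)$, except with exponentially small probability.

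Now condition on $\X$, and write $(\A-\K)g(\X)/D=\xi^++\xi^-$, where
\[
\xi_i^+=D^{-1}\sum_{j>i}(A_{ij}-K_{ij})g(X_j)
\]
and $\xi_i^-$ is the sum over $j<i$. The $\xi_i^+$ are independent, and $\E(\xi_i^+)^2\le1/D$. Since $e^x-1-x\le x^2$ for $|x|\le1$, we have $\E\exp(\pm\xi_i^+)\le\exp(\sum_jK_{ij}/D^2)\le e$. Thus the eighth moments of the $\xi_i^+$ are uniformly bounded, and the fourth central moment of $\|\xi^+\|_n^2$ is $O(n^{-2})$. Its mean tends to zero, so $\Pr[\|\xi^+\|_n>\varepsilon/3]=O(n^{-2})$. The same argument applies to $\xi^-$.
\end{proof}

\begin{proposition}\label{prop:count}
Suppose that $D_n\to\infty$, $d_n\to\infty$ and $\theta_n\to\theta\in[0,\infty]$.
\begin{itemize}
\item[(a)] If $\tau>\theta$, then with probability tending to one at most $d_n$ eigenvalues of $\Ab$ have modulus greater than $\tau$. When $\theta=0$, the probability is $1-O(n^{-2})$.
\item[(b)] If $0<\tau<\theta$ and $\Kop\ne0$, then with probability tending to one at least $d_n$ eigenvalues of $\Ab$ lie in $[\tau,\infty)$.
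\end{itemize}
\end{proposition}

Proposition~\ref{prop:count} is proved in Appendix~\ref{app:spectra}.

\begin{proof}[Proof of Theorem~\ref{thm:span}]
Let $\mathbf e=(\Ab-\lambda\mathbf I)\psi(\X)$. By Lemma~\ref{lem:action}, $\|\mathbf e\|_n$ is below any fixed positive number with probability $1-O(n^{-2})$.

(a) Fix $\tau\in(\theta,|\lambda|)$, and let $\Pi$ be the spectral projection of $\Ab$ for $\{x:|x|>\tau\}$. Under the algebraic ordering we have $\lambda>0$, and we use $\{x:x>\tau\}$ instead. On the event in Proposition~\ref{prop:count}(a), the range of $\Pi$ is spanned by columns of $\Z$. Put $u=\lambda^{-1}\Ab\Pi\psi(\X)$. Then $u-\psi(\X)=\lambda^{-1}\Pi\mathbf e-(\mathbf I-\Pi)\psi(\X)$. The eigenvalues discarded by $\Pi$ are at distance at least $|\lambda|-\tau$ from $\lambda$, so
\[
\|u-\psi(\X)\|_n\le\biggl(\frac1{|\lambda|}+\frac1{|\lambda|-\tau}\biggr)\|\mathbf e\|_n .
\]
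Since $u$ is in the range of $\Pi$, we can write $u=\Z w$ with $\|w\|^2\le\|u\|^2/(\tau D)=\|u\|_n^2/(\tau\rho)$. Finally, each row of $\A$ has norm at most $\sqrt n$, and $\|\Pi\psi(\X)\|\le\sqrt n\|\psi\|_\infty$. Hence $\|u\|_\infty\le\|\psi\|_\infty/(|\lambda|\rho)$. This proves \eqref{eq:span}.

(b) Let $0<\tau<\theta$. On the event in Proposition~\ref{prop:count}(b), all retained eigenvalues of $\Ab$ have modulus at least $\tau$. Therefore $\|\Pi_{\mathcal V}g(\X)\|_n\le\|\Ab g(\X)\|_n/\tau$, and \eqref{eq:miss} follows from Lemma~\ref{lem:action} and the law of large numbers. If $|\lambda|<\theta$, choose $\tau>|\lambda|$. On the same event, $\|\Pi_{\mathcal V}\psi(\X)\|_n\le\|\mathbf e\|_n/(\tau-|\lambda|)$.
\end{proof}

\section{Universally consistent vertex classification}\label{sec:class}

Some assumption on the link function is needed, since a constant $\kappa$ reveals nothing about the positions. We use the following one.

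\begin{definition}
The link function $\kappa$ is \emph{complete} for $F$ if the only $h\in L^1(F)$ with $\int\kappa(\cdot,y)h(y)\,dF(y)=0$ almost everywhere is $h=0$.
\end{definition}

A continuous positive definite kernel on a compact metric space is called \emph{universal} if its reproducing kernel Hilbert space $\mathscr H$ is dense in the continuous functions \cite{Ste}. Such a kernel is complete for every $F$. Indeed, if $\Kop h=0$ almost everywhere, then $\|\Kop h\|_{\mathscr H}^2=\int h\,\Kop h\,dF=0$. Thus $\int fh\,dF=\langle f,\Kop h\rangle_{\mathscr H}=0$ for all $f\in\mathscr H$, and density gives $h=0$. The indefinite link functions $|x-y|$ and $1\{x+y>1\}$ are complete for the uniform distribution on $[0,1]$, as one sees by differentiating $\Kop h$.

The training set $T$ is a uniformly random subset of $[n]$ of size $m=m_n<n$, independent of everything else. By exchangeability this is equivalent to a fixed training set, provided that ties in the embedding are broken after a random relabeling of the vertices. Each $(b,w)\in\mathcal C_n$ gives a vector of scores $v=b\mathbf 1+\Z w\in\mathcal W$. We call $v$ a \emph{$T$-minimizer} if $(b,w)$ solves Step 2 of Algorithm~\ref{alg}. Define
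\[
\ell(x,\alpha)=\eta(x)1\{\alpha\le0\}+(1-\eta(x))1\{\alpha>0\},\qquad
L_n=\max_v\frac1{n-m}\sum_{j\notin T}\ell(X_j,v_j),
\]
where the maximum is over all $T$-minimizers. This is the probability of misclassifying a random unlabeled vertex, given the graph, the positions and the training labels, when the least favorable minimizer is used. The classifier is \emph{consistent} if $\E L_n\to L^*$. Consistency is thus required of every minimizer.

Our first theorem concerns a single unlabeled vertex, as in \cite{TSP}.

\begin{theorem}\label{thm:iff}
Let $\mathcal X$ be an infinite compact metric space, and let $\kappa:\mathcal X^2\to[0,1]$ be any universal kernel. Take $m=n-1$, $\varphi(x)=(1-x)^2$ and $\mathcal C_n=\R\times\R^{d_n}$, and let $\rho_n\in(0,1]$ and $d_n\in[n]$ be arbitrary sequences. Then $\E L_n\to L^*$ for every distribution of $(X,Y)$ if and only if \eqref{eq:cond} holds.
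\end{theorem}

Sufficiency is a special case of the next theorem, whose assumptions are as follows.
\begin{itemize}
\item[(A1)] $\kappa$ is complete for $F$.
\item[(A2)] $\varphi:\R\to[0,\infty)$ is convex and differentiable at $0$, with $\varphi'(0)<0$. Either $\varphi(x)=O(1+x^2)$ or $\inf_n\rho_n>0$.
\item[(A3)] $\mathcal C_n$ is compact and convex and contains $\{(0,w):\|w\|\le R_n\}$, where $R_n^2\rho_n\to\infty$. For the squared error loss, $\mathcal C_n=\R\times\R^{d_n}$ is also allowed.
\item[(A4)] $D_n\to\infty$, $d_n\to\infty$, $d_n/m_n\to0$ and $\theta_n\to0$.
\end{itemize}
The first sentence of (A2) describes exactly the convex classification-calibrated losses \cite{BJM}. The hinge, logistic and squared error losses satisfy (A2) at every sparsity. In (A3) one may always take the ball of radius $n$, so $\rho_n$ need not be known. For dense graphs one may take the class $\{(0,w):\|w\|\le d_n\}$ of \cite{TSP}.

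\begin{theorem}\label{thm:suff}
Assume {\rm(A1)--(A4)}, and let $\eta$ be arbitrary.
\begin{itemize}
\item[(a)] If $d_n=o(n-m_n)$, then $\E|L_n-L^*|\to0$.
\item[(b)] Suppose in addition that $\min\{m_n,n-m_n\}/\log n\to\infty$, and that $m_n/n$ or $\rho_n$ is bounded away from zero. Then $\Pr[|L_n-L^*|>\varepsilon]=O(n^{-2})$ for every $\varepsilon>0$. In particular, $L_n\to L^*$ almost surely.
\item[(c)] Let the number $n-m_n\ge1$ of unlabeled vertices be arbitrary. Then $\E L_n\to L^*$ for the squared error loss. The same holds for the logistic and exponential losses if $d_n\log n=o(m_n)$ and $\mathcal C_n$ lies in a ball of radius $n^{O(1)}$.
\end{itemize}
\end{theorem}

\begin{remark}
Part (b) also gives almost sure convergence of the error probability conditioned only on the training data $\mathcal D_n=\{(X_i,Y_i):i\in T\}$. Indeed, $\E[|L_n-L^*|\mid\mathcal D_n]\le\varepsilon+\Pr[|L_n-L^*|>\varepsilon\mid\mathcal D_n]$, and the last term has summable expectations. If only one vertex is unlabeled and part (c) does not apply, one can withhold $\lceil(nd_n)^{1/2}\rceil$ labels at random and use part (a). The resulting rule is consistent under \eqref{eq:cond} for every loss in (A2).
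\end{remark}

The plan of the proof is as follows. Theorem~\ref{thm:span} supplies one admissible score with nearly optimal $\varphi$-risk. Given the graph and the positions, $\mathcal W$ is a fixed space of dimension at most $d+1$, so uninformative eigenvectors cost no more than their number. After truncating the loss, we deduce that every minimizer is accurate on the training set. We pass to the unlabeled vertices by a sampling bound when they are many, and by a stability argument when they are few.

Let $R_\varphi(f)=\E\varphi(Yf(X))$, and put
\[
r(p,\alpha)=p\varphi(\alpha)+(1-p)\varphi(-\alpha),\qquad r^*(p)=\inf_\alpha r(p,\alpha),\qquad R_\varphi^*=\E\, r^*(\eta(X)).
\]
Define $r_M$ like $r$, with $\varphi_M=\min\{\varphi,M\}$ in place of $\varphi$. The following lemma is a truncated form of the calibration inequalities in \cite{BJM,Zha}. It is proved in Appendix~\ref{app:proofs}.

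\begin{lemma}\label{lem:calib}
For each $\varepsilon\in(0,1)$ there are $c>0$ and $\gamma\in(0,1/100]$ with the following property. For every $\beta>0$ there is an $M<\infty$ such that, for all $p\in[0,1]$ and $\alpha\in\R$,
\[
r_M(p,\alpha)\ge r^*(p)-\beta+c\,1\{|2p-1|\ge\varepsilon,\ \sign(2p-1)\alpha\le\gamma\}.
\]
\end{lemma}

For a score vector $v$, let
\[
\mathcal B_{\varepsilon,\gamma}(v)=\{i\in[n]:|f_0(X_i)|\ge\varepsilon,\ \sign(f_0(X_i))v_i\le\gamma\}.
\]
Disagreeing with the Bayes rule at $x$ costs $|f_0(x)|$. Hence, for $\gamma\ge0$,
\begin{equation}\label{eq:excess}
0\le\ell(X_j,v_j)-\min\{\eta(X_j),1-\eta(X_j)\}\le\varepsilon+1\{j\in\mathcal B_{\varepsilon,\gamma}(v)\}.
\end{equation}

\begin{proposition}\label{prop:train}
Assume {\rm(A1)--(A4)}, with $m=n$ allowed, and let $\varepsilon,c,\gamma$ be as in Lemma~\ref{lem:calib}. For each $\beta>0$, with probability tending to one, every $T$-minimizer $v$ satisfies
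\[
|\mathcal B_{\varepsilon,\gamma}(v)\cap T|\le6\beta m/c .
\]
If $m/n$ or $\rho$ is bounded away from zero, the failure probability is $O(n^{-2}+e^{-c'm})$ for some $c'>0$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:dense}, some finite linear combination $f$ of the $\psi_j$ has $R_\varphi(f)\le R_\varphi^*+\beta$. Apply Theorem~\ref{thm:span}(a) to each of its terms, and use (A3). For any $\zeta\in(0,1)$, with probability $1-O(n^{-2})$, we obtain $u=\Z w$ with $(0,w)\in\mathcal C_n$, $\|u-f(\X)\|_n\le\zeta$ and $\|u\|_\infty\le C/\rho$.

A convex function is Lipschitz on bounded intervals, and if it has quadratic growth, then its slopes grow at most linearly. So under either alternative in (A2),
\[
e_i:=|\varphi(Y_iu_i)-\varphi(Y_if(X_i))|\le C'\bigl(|u_i-f(X_i)|+|u_i-f(X_i)|^2\bigr),
\]
with $C'$ independent of $\zeta$. Thus $n^{-1}\sum_ie_i\le2C'\zeta$. As $T$ is independent of the $e_i$ and $\zeta$ is arbitrary, Markov's inequality gives $m^{-1}\sum_{i\in T}e_i\le\beta$ with probability tending to one. If $m/n$ is bounded away from zero, this bound is automatic for small $\zeta$. If $\rho$ is bounded away from zero, the $e_i$ are bounded, and for small $\zeta$ the bound fails with probability at most $e^{-c'm}$, by Hoeffding's inequality for sampling without replacement \cite{Hoe}.

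Hoeffding's inequality also shows that, with probability $1-O(e^{-c'm})$,
\begin{equation}\label{eq:lln}
\frac1m\sum_{i\in T}\varphi(Y_if(X_i))\le R_\varphi^*+2\beta,\qquad
\frac1m\sum_{i\in T}r^*(\eta(X_i))\ge R_\varphi^*-\beta .
\end{equation}
Take $M$ from Lemma~\ref{lem:calib}. On these events, every $T$-minimizer $v$ satisfies
\begin{equation}\label{eq:erm}
\frac1m\sum_{i\in T}\varphi_M(Y_iv_i)\le\frac1m\sum_{i\in T}\varphi(Y_iu_i)\le R_\varphi^*+3\beta .
\end{equation}

Next condition on $(\A,\X,T)$. The labels remain independent, with $\Pr[Y_i=1]=\eta(X_i)$. For $v\in\mathcal W$ and $s\ge0$, consider the set
\[
\{(i,y)\in T\times\{-1,1\}:\varphi(yv_i)>s\}.
\]
Because $\{\varphi\le s\}$ is a closed interval, this is the union of two positivity sets of functions $(i,y)\mapsto a+yv'_i$, with $a\in\R$ and $v'\in\mathcal W$. These functions form a space of dimension at most $d+2$, so their positivity sets have VC dimension at most $d+2$. By Sauer's lemma \cite[Chapter 13]{DGL}, there are at most $(2em/(d+2))^{2(d+2)}=e^{o(m)}$ such unions. Apply Hoeffding's inequality with tolerance $\beta/M$ to the proportion of $i\in T$ for which $(i,Y_i)$ lies in a given union. A union bound and integration over $s\in[0,M]$ show that, with probability $1-O(e^{-c'm})$,
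\begin{equation}\label{eq:unif}
\frac1m\sum_{i\in T}r_M(\eta(X_i),v_i)\le\frac1m\sum_{i\in T}\varphi_M(Y_iv_i)+\beta
\qquad\text{for all }v\in\mathcal W .
\end{equation}
By Lemma~\ref{lem:calib} and \eqref{eq:lln}, the left side of \eqref{eq:unif} is at least $R_\varphi^*-2\beta+c|\mathcal B_{\varepsilon,\gamma}(v)\cap T|/m$. For a $T$-minimizer, the right side is at most $R_\varphi^*+4\beta$ by \eqref{eq:erm}.
\end{proof}

The next lemma is deterministic. It is a leave-one-out stability bound in the spirit of \cite{BE}, but it needs no penalty term. Its second part uses a determinant argument familiar from linear bandits \cite{APS}.

\begin{lemma}\label{lem:stable}
Let $T'\subset[n]$, let $\hat v$ be a $T'$-minimizer, and let $0<\gamma\le1/100$. Call $t\in T'$ \emph{unstable} if $|\hat v_t|>\gamma$ and some $(T'\setminus\{t\})$-minimizer $v$ has $\hat v_tv_t\le0$. For the squared error loss, at most $3(d+1)/\gamma$ vertices are unstable. For the losses $\log(1+e^{-x})$ and $e^{-x}$, if $\mathcal C_n$ lies in a ball of radius $R$, their number is at most
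\[
(d+1)\frac{\log(1+8R^2n^2)}{\log(1+\gamma^2/2)} .
\]
\end{lemma}

\begin{proof}
All indices range over $T'$. Put $a_i=Y_i\hat v_i$ and $z_i=Y_i(1,Z_i)$. For an unstable $t$, move the parameter along the segment from that of $\hat v$ to that of $v$, and stop when the score at $t$ has changed by $\gamma$ in absolute value. Let $\Delta$ be the displacement and $\delta_i=\langle\Delta,z_i\rangle$, so that $\delta_t=-\gamma\sign(a_t)$. Convexity and the optimality of $v$ give $\sum_{i\ne t}[\varphi(a_i+\delta_i)-\varphi(a_i)]\le0$. The optimality of $\hat v$ gives $\sum_i\varphi'(a_i)\delta_i\ge0$. Therefore
\begin{equation}\label{eq:breg}
\sum_{i\ne t}\bigl[\varphi(a_i+\delta_i)-\varphi(a_i)-\varphi'(a_i)\delta_i\bigr]\le\varphi'(a_t)\delta_t .
\end{equation}
Every term on the left is nonnegative. If $a_t<0$, the right side would be negative. Hence $a_t>0$ and $\delta_t=-\gamma$.

For the squared error loss, \eqref{eq:breg} yields $\sum_i\delta_i^2\le2\gamma+\gamma^2\le3\gamma$. Let $\Pi$ be the projection in $\R^{T'}$ onto $\{(\langle x,z_i\rangle)_i:x\in\R^{d+1}\}$. Then $\Pi_{tt}\ge\delta_t^2/\sum_i\delta_i^2\ge\gamma/3$ for each unstable $t$, while $\tr\Pi\le d+1$.

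The other two losses satisfy $-\varphi'(x)\le e^{-x}$, and $\varphi''(x)\ge e^{-x}/16$ for $x\ge-1$. If $0<a_i\le a_t$, then $\varphi''\ge e^{-a_t}/44$ on $[a_i-1,a_i+1]$, so term $i$ of \eqref{eq:breg} is at least $e^{-a_t}\min\{\delta_i^2,1\}/88$. The sum of $\min\{\delta_i^2,1\}$ over these $i\ne t$ is thus at most $88\gamma<1$, and so is the sum of the $\delta_i^2$.

List the unstable vertices as $t_1,\dots,t_k$ in increasing order of $a_t$, and put $\mathbf G_j=(2R)^{-2}\mathbf I+\sum_{l\le j}z_{t_l}z_{t_l}^\top$. The displacement for $t_j$ has $\|\Delta\|\le2R$, so $\Delta^\top\mathbf G_{j-1}\Delta\le2$. By the Cauchy--Schwarz inequality, $z_{t_j}^\top\mathbf G_{j-1}^{-1}z_{t_j}\ge\gamma^2/2$, and hence $\det\mathbf G_j\ge(1+\gamma^2/2)\det\mathbf G_{j-1}$. On the other hand, $\sum_i\|z_i\|^2\le n+\tr|\mathbf S|\le2n^2$, so $\det\mathbf G_k/\det\mathbf G_0\le(1+8R^2n^2)^{d+1}$.
\end{proof}

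\begin{proof}[Proof of Theorem~\ref{thm:suff}]
Fix $\varepsilon\in(0,1)$, and take $c$ and $\gamma$ from Lemma~\ref{lem:calib}.

(a), (b) The class $\{\mathcal B_{\varepsilon,\gamma}(v):v\in\mathcal W\}$ is determined by $(\A,\X)$ and has VC dimension at most $d+2$. Apply Lemma~\ref{lem:sample} to $T$ and to its complement. Since $d=o(\min\{m,n-m\})$, with probability $1-O(e^{-c'\min\{m,n-m\}})$ we have
\[
\frac{|\mathcal B_{\varepsilon,\gamma}(v)\setminus T|}{n-m}\le\frac{|\mathcal B_{\varepsilon,\gamma}(v)\cap T|}{m}+\varepsilon\qquad\text{for all }v\in\mathcal W .
\]
With a probability of the same form, the average of $\min\{\eta(X_j),1-\eta(X_j)\}$ over $j\notin T$ is within $\varepsilon$ of $L^*$. Intersect these events with the event in Proposition~\ref{prop:train} for $\beta=c\varepsilon/6$. There \eqref{eq:excess} gives $-\varepsilon\le L_n-L^*\le4\varepsilon$. The total failure probability tends to zero, and under the hypotheses of (b) it is $O(n^{-2})$. Part (a) follows because $L_n$ is bounded, and almost sure convergence follows from the Borel--Cantelli lemma.

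(c) Let $t$ be a uniform element of $[n]\setminus T$, and put $T'=T\cup\{t\}$. Then $T'$ is a uniform subset of size $m+1$, and given $T'$ the vertex $t$ is uniform in $T'$. By \eqref{eq:excess},
\[
0\le\E L_n-L^*\le\varepsilon+\Pr\bigl[t\in\mathcal B_{\varepsilon,0}(v)\text{ for some $(T'\setminus\{t\})$-minimizer }v\bigr].
\]
Fix the graph, the positions, the labels and $T'$, and choose a $T'$-minimizer $\hat v$. Any $t\in T'$ for which the last event occurs is unstable or belongs to $\mathcal B_{\varepsilon,\gamma}(\hat v)$. There are $o(m)$ vertices of the first kind by Lemma~\ref{lem:stable}, and $o_{\Pr}(m)$ of the second kind by Proposition~\ref{prop:train} applied to $T'$. The probability therefore tends to zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iff}]
Sufficiency follows from Theorem~\ref{thm:suff}(c). For necessity, let $t$ be the unlabeled vertex and write $\Pi=\Pi_{\mathcal W}$. For a least squares solution $v$, the vector with entries $Y_j-v_j$ for $j\ne t$ and entry $0$ at $t$ is orthogonal to $\mathcal W$. Hence
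\begin{equation}\label{eq:loo}
(1-\Pi_{tt})v_t=\sum_{j\ne t}\Pi_{tj}Y_j .
\end{equation}
If $\Pi_{tt}=1$, then $\mathcal W$ contains the $t$th coordinate vector, and every value of $v_t$ is attained by a minimizer. Also, $\kappa(x,x)>0$ for all $x$, by completeness for point masses. If \eqref{eq:cond} fails, one of the following three cases occurs along a subsequence, to which we restrict attention.

\medskip\noindent\emph{Case 1: $D$ is bounded.} Let $F$ be uniform on two points that carry opposite deterministic labels, so that $L^*=0$. Condition on the positions, labels and edges among the vertices other than $t$. For each of the two points, the probability that $X_t$ is this point and $t$ is isolated is at least $(1-\rho)^{n-1}/2$. The algorithm receives the same input on these two events, so it errs on one of them. Thus $\E L_n\ge(1-D/n)^{n-1}/2$, which does not tend to zero.

\medskip\noindent\emph{Case 2: $D\to\infty$ and $d/n$ is bounded away from zero.} Let $F$ be a point mass at $x_0$. Put $p=\rho\kappa(x_0,x_0)$, $\mathbf E=\A-p\mathbf 1\mathbf 1^\top$ and $s=(n-1)p(1-p)+p^2$. Then $s\ge1/4$ for large $n$, and $\E\tr\mathbf E^2=ns$. The matrix $\mathbf E_0=\mathbf E+p\mathbf I$ has zero diagonal and independent centered entries above it. Counting closed walks of length four gives $\E\tr\mathbf E_0^4\le ns+2ns^2$, so
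\[
\E\tr\mathbf E^4\le8(\E\tr\mathbf E_0^4+np^4)\le56ns^2 .
\]
The Cauchy--Schwarz inequality gives $(\E\tr\mathbf E^2)^2\le\E\rank\mathbf E\cdot\E\tr\mathbf E^4$, whence $\E\rank\A\ge n/56-1$. Since $\tr\Pi\ge\min\{d,\rank\A\}\ge(d/n)\rank\A$, there is a $c_1\in(0,1)$ with $\E\Pi_{tt}\ge2c_1$ for large $n$. It follows that $\Pr[\Pi_{tt}\ge c_1]\ge c_1$.

Choose the label distribution so that $f_0\equiv\mu:=\sqrt{c_1}/20$, and condition on $(\A,t)$. If $\Pi_{tt}=1$, some minimizer has $v_t\le0$. If $c_1\le\Pi_{tt}<1$, the weights $h_j=\Pi_{tj}/(1-\Pi_{tt})$, $j\ne t$, satisfy
\[
\sum_jh_j=1,\qquad \|h\|^2=\frac{\Pi_{tt}}{1-\Pi_{tt}}\ge c_1 .
\]
By \eqref{eq:loo}, $v_t=\mu+\xi$ with $\xi=\sum_jh_j(Y_j-\mu)$. This variable is centered, with $\frac34\|h\|^2\le\E\xi^2\le\|h\|^2$ and $\E\xi^4\le7\|h\|^4$. By H\"older's inequality, $\E|\xi|\ge(\E\xi^2)^{3/2}(\E\xi^4)^{-1/2}\ge\|h\|/5$, so the negative part of $\xi$ has mean at least $\|h\|/10$. The Paley--Zygmund inequality gives $\Pr[\xi\le-\|h\|/20]\ge1/400$, and on this event $v_t\le0$. Therefore $\E L_n\ge L^*+\mu c_1/400$.

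\medskip\noindent\emph{Case 3: $D\to\infty$, $d/n\to0$, and either $d$ is bounded, or $d\to\infty$ and $\theta_n\to\theta>0$.} Let $x_0$ be an accumulation point of $\mathcal X$. Given $\zeta>0$ and a power of two $k$, let $F$ be uniform on $k$ distinct points so close to $x_0$ that all values of $\kappa$ on pairs of them are within $\zeta$ of $\kappa(x_0,x_0)$. The nonconstant rows of a Sylvester--Hadamard matrix give functions $\chi_1,\dots,\chi_{k-1}$ with values $\pm1$ that are centered and orthonormal in $L^2(F)$. They satisfy $\|\Kop\chi_l\|_{L^2(F)}\le\zeta$.

The empirical Gram matrix of the $\chi_l$ tends to the identity. Hence any random orthogonal projection $Q$ whose rank is bounded by a constant $q$ satisfies $\sum_l\|Q\chi_l(\X)\|_n^2\le q+o_{\Pr}(1)$. If $d$ is bounded, apply this to $Q=\Pi$. Otherwise, fix $\tau\in(0,\theta)$, apply it to $Q=\Pi-\Pi_{\mathcal V}$ with $q=1$, and use \eqref{eq:miss} to get $\|\Pi_{\mathcal V}\chi_l(\X)\|_n\le\zeta/\tau+o_{\Pr}(1)$. All these norms are at most one. So in both situations we can fix $k$ large and $\zeta$ small such that the average over $l$ of $\E\|\Pi\chi_l(\X)\|_n^2$ is eventually at most $1/64$. Along a further subsequence, one fixed $\chi=\chi_l$ satisfies $\E\|\Pi\chi(\X)\|_n^2\le1/64$.

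Choose the label distribution so that $f_0=\frac14+\frac12\chi$. This does not affect the law of $(\A,\X)$. Let $\mathbf Y$ be the vector of labels. Since $\Pi\mathbf 1=\mathbf 1$ and the labels are conditionally independent,
\[
\E\bigl\|\Pi\mathbf Y-\tfrac14\mathbf 1\bigr\|_n^2\le\frac1{256}+\frac{d+1}n .
\]
By Markov's inequality, with probability at least $3/4-o(1)$ we have both $(\Pi\mathbf Y)_t\ge1/8$ and $\Pi_{tt}<1/8$. Then $v_t>0$ by \eqref{eq:loo}. But $f_0(X_t)=-1/4$ with probability $1/2$. Hence $\E L_n\ge L^*+1/16-o(1)$.
\end{proof}

\section{Conclusions}\label{sec:concl}

We have shown that the consistency of linear classification after adjacency spectral embedding does not depend on gaps in the spectrum. The dimension has to be small compared with the number of labels, and large enough to pass the eigenvalues created by vertices of high degree. For least squares, \eqref{eq:cond} expresses these two requirements exactly.

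The dimension may also be chosen from the graph. The proof of Theorem~\ref{thm:suff} uses a lower bound on $d$ only to place the vectors $u$ in $\mathcal V$, and an upper bound only to control the dimension of $\mathcal W$ given $\A$. Parts (a) and (c) therefore hold for any $d=d(\A)$ that lies, with probability tending to one, between two deterministic sequences satisfying their hypotheses. For example, the observed average degree $\hat D$ satisfies $\hat D/D_n\to\iint\kappa\,dF\,dF>0$ in probability. If $m/n$ is bounded away from zero, least squares with $d=\lceil n(1+\hat D)^{-1/2}\rceil$ is thus a single rule that is consistent for every complete link function, every $\eta$ and every diverging $D_n$.

Several questions remain. Our necessity result is for least squares with an intercept and one unlabeled vertex. Theorem~\ref{thm:span}(b) involves neither a loss nor an intercept, but we have not derived a lower bound on the classification error from it for other classifiers. Our strong consistency result needs the number of unlabeled vertices to be large compared with $d_n+\log n$; with one unlabeled vertex we prove only that $\E L_n\to L^*$. Finally, losses that grow faster than quadratically are covered only for dense graphs.

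\appendix

\section{Additional proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:calib}]
By symmetry, assume that $p\ge1/2$. Put $p_0=(1+\varepsilon)/2$. The function $r(p_0,\cdot)$ has derivative $\varepsilon\varphi'(0)<0$ at zero, so $r(p_0,\alpha_0)=\varphi(0)-2c$ for some $\alpha_0,c>0$. As $\varphi(-\alpha_0)\ge\varphi(0)$, we must have $\varphi(\alpha_0)<\varphi(-\alpha_0)$. Hence $r^*(p)\le\varphi(0)-2c$ for $p\ge p_0$. Also $r^*(p)\le\varphi(0)$ for all $p$.

Let $\gamma=\min\{c/|\varphi'(0)|,1/100\}$. For $\alpha\le\gamma$, the tangent line at zero gives
\[
\varphi(\alpha)\ge\varphi(0)-c,\qquad r(p,\alpha)\ge\varphi(0)+(2p-1)\alpha\varphi'(0)\ge\varphi(0)-c .
\]
This proves the claim when neither $\varphi(\alpha)$ nor $\varphi(-\alpha)$ exceeds $M$. The claim also holds whenever $r_M(p,\alpha)\ge\varphi(0)$. For $M\ge2\varphi(0)$, this covers the case $\varphi(\alpha)>M$, and the case $\varphi(-\alpha)>M$ with $1-p\ge\varphi(0)/M$.

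There remains the case $\varphi(\alpha)\le M<\varphi(-\alpha)$ with $1-p<\varphi(0)/M$. Take $M$ so large that this forces $p\ge p_0$. If $\alpha\le\gamma$, then $r_M(p,\alpha)\ge\varphi(0)-c\ge r^*(p)+c$. For $\alpha>\gamma$, fix $\alpha_1$ with $\varphi(\alpha_1)\le\inf\varphi+\beta/2$, and take $M\ge2\varphi(0)\varphi(-\alpha_1)/\beta$. Then
\[
r^*(p)\le r(p,\alpha_1)\le p\inf\varphi+\beta\le r_M(p,\alpha)+\beta .\qedhere
\]
\end{proof}

The next lemma extends the approximation step of \cite{TSP} to complete link functions. Related criteria are given in \cite{SHS}.

\begin{lemma}\label{lem:dense}
If $\kappa$ is complete for $F$ and $\varphi:\R\to[0,\infty)$ is convex, then the infimum of $R_\varphi$ over finite linear combinations of the $\psi_j$ is $R_\varphi^*$.
\end{lemma}

\begin{proof}
The functional $R_\varphi$ is convex and continuous on $L^\infty(F)$. Its infimum there is $R_\varphi^*$: minimize $r(\eta(x),\cdot)$ over the first $k$ terms of an enumeration of the rationals, and use dominated convergence as $k\to\infty$. For bounded $g$, the series $\Kop g=\sum_j\lambda_j\langle g,\psi_j\rangle\psi_j$ converges in $L^\infty(F)$, because $\Kop$ is bounded from $L^2(F)$ to $L^\infty(F)$. It therefore suffices to show that $a:=\inf_{g\in L^\infty}R_\varphi(\Kop g)$ equals $R_\varphi^*$.

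Otherwise, the open convex set $O=\{f\in L^\infty:R_\varphi(f)<a\}$ contains some $f_1$ and misses the subspace $\Kop L^\infty$. The Hahn--Banach theorem gives a continuous linear functional $\Lambda$ that vanishes on this subspace and is positive on $O$. If $F(B_k)\to0$, then for each real $s$ we have $R_\varphi(f_1+s1_{B_k})\to R_\varphi(f_1)$, so $\Lambda(f_1)+s\Lambda(1_{B_k})>0$ for large $k$. As $s$ is arbitrary, $\Lambda(1_{B_k})\to0$. Thus $B\mapsto\Lambda(1_B)$ is countably additive and absolutely continuous, and $\Lambda(f)=\int fh\,dF$ for some $h\in L^1(F)$. By Fubini's theorem, $\int g\,\Kop h\,dF=\Lambda(\Kop g)=0$ for every bounded $g$. Completeness gives $h=0$, contradicting $\Lambda(f_1)>0$.
\end{proof}

The following bound is standard in transductive learning. It rests on Hoeffding's comparison of sampling with and without replacement \cite{Hoe,TBK}.

\begin{lemma}\label{lem:sample}
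Let $\mathscr A$ be a class of subsets of $[n]$ with VC dimension at most $h$, where $h\ge1$, and let $S$ be a uniformly random subset of size $s$. Put $\Gamma=\sup_{B\in\mathscr A}\bigl||B\cap S|/s-|B|/n\bigr|$. For an absolute constant $C$ and all $x>0$,
\[
\Pr\bigl[\Gamma>C\sqrt{h/s}+x\bigr]\le e^{-2sx^2}.
\]
\end{lemma}

\begin{proof}
Draw $s$ independent uniform elements of $[n]$, and let $\Gamma'$ be the corresponding supremum, counting multiplicities. Complete the set of values drawn to a set $S$ of size $s$, uniformly at random. Then $S$ is uniform, and by symmetry each element of $S$ has conditional expected multiplicity one. Jensen's inequality gives $\Gamma\le\E[\Gamma'\mid S]$. For $y>0$, the bounded differences inequality now yields
\[
\E e^{y\Gamma}\le\E e^{y\Gamma'}\le\exp\bigl(y\,\E\Gamma'+y^2/(8s)\bigr).
\]
The VC bound $\E\Gamma'\le C\sqrt{h/s}$ for independent samples \cite[Chapters 3 and 4]{DL}, together with Markov's inequality for $y=4sx$, completes the proof.
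\end{proof}

\section{Spectra of sparse adjacency matrices}\label{app:spectra}

We use the following special case of \cite[Theorem 2.1]{LLV}.

\begin{theorem}[Le, Levina and Vershynin]\label{thm:llv}
Let $\A$ be the adjacency matrix of a graph on $n$ vertices whose edges are independent and have probabilities at most $D/n$. There is an absolute constant $C_0$ such that the following holds with probability at least $1-n^{-2}$. If $\A_0$ is obtained by deleting the edges incident to any set of at most $10n/D$ vertices, and $D'$ is the maximum degree that remains, then $\|\A_0-\E\A\|\le C_0(\sqrt D+\sqrt{D'})$.
\end{theorem}

We also use Chernoff's bound in the following form. A sum of independent Bernoulli variables with mean at most $\mu$ is at least $s>0$ with probability at most $(e\mu/s)^s$.

\begin{proof}[Proof of Proposition~\ref{prop:count}(a)]
It suffices to find a matrix of rank at most $d$ within distance $\tau D$ of $\A$ in spectral norm. We condition on $\X$; all estimates are uniform in $\X$. Fix a small $\delta>0$, and let $H$ be the set of vertices of degree greater than $\delta D^2$. Write $\A=\A_0+\A_1$, where $\A_1$ consists of the edges that meet $H$.

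\medskip\noindent\emph{Step 1: the graph away from $H$.} A vertex $i\in H$ has more than $\delta D^2/2$ neighbors $j>i$, or more than $\delta D^2/2$ neighbors $j<i$. The events of each kind are independent as $i$ varies. For large $n$, each has probability at most
\[
q=\bigl(2e/(\delta D)\bigr)^{\delta D^2/2}\le\exp\bigl(-\tfrac\delta3D^2\log D\bigr).
\]
Consequently,
\begin{equation}\label{eq:hubs}
\Pr[|H|\ge2s]\le2(enq/s)^s\qquad\text{for all }s>0 .
\end{equation}
Taking $s=n/D$ shows that $|H|\le2n/D$ with probability $1-O(n^{-2})$. By Theorem~\ref{thm:llv}, we then have $\|\A_0-\K\|\le2C_0\sqrt\delta D$ with probability $1-O(n^{-2})$. The Frobenius norm of $\K$ is at most $D$, so at most $1/\delta$ of its eigenvalues exceed $\sqrt\delta D$ in modulus. Thus, with probability $1-O(n^{-2})$,
\begin{equation}\label{eq:bulk}
\|\A_0-\K'\|\le(2C_0+1)\sqrt\delta D\qquad\text{for some $\K'$ of rank at most }1/\delta .
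\end{equation}

\medskip\noindent\emph{Step 2: the case $\theta=0$.} Take $s=d/8$ in \eqref{eq:hubs}. Since $\log(n/d)=o(D^2\log D)$, for large $n$ we get
\[
\Pr[|H|\ge d/4]\le2\exp\bigl(-\tfrac\delta{32}\,dD^2\log D\bigr).
\]
This is $O(n^{-2})$, because $\log n=\log d+\log(n/d)=o(dD^2\log D)$. When $|H|<d/4$, the matrix $\A_1+\K'$ has rank at most $2|H|+1/\delta\le d$. The claim follows from \eqref{eq:bulk} for small $\delta$.

\medskip\noindent\emph{Step 3: the case $0<\theta<\tau$.} Fix $\sigma\in(\theta,\tau)$. Call a component of the graph of $\A_1$ \emph{large} if it has more than $\sigma^2D^2$ edges. Any other component has at most $2\sigma^2/\delta$ vertices in $H$. Its edges inside $H$ therefore contribute at most $2\sigma^2/\delta$ to its spectral norm. Its remaining edges form a bipartite graph with at most $\sigma^2D^2$ edges, whose norm is at most $\sigma D$. Let $H'$ be the set of vertices of $H$ in large components. Then $\A_1$ is within $\sigma D+2\sigma^2/\delta$ of a matrix of rank at most $2|H'|$.

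Suppose that $i\in H'$, and start from $S=\{i\}$. As long as at most $\sigma^2D^2$ edges meet $S$, the component of $i$ contains another vertex of $H$. One such vertex is within distance two of $S$, because every edge of $\A_1$ meets $H$. Add it to $S$ and repeat. More than $|S|\delta D^2/2$ edges meet $S$, so the process stops with $|S|\le2\sigma^2/\delta+1$. Hence the graph contains a tree through $i$, with at most $s_0=\lceil4\sigma^2/\delta\rceil+1$ vertices, whose vertices meet at least $\sigma^2D^2-s_0$ edges that are not in the tree.

There are at most $s^sn^{s-1}$ possible trees on $s$ vertices through $i$. Each is present with probability at most $\rho^{s-1}$. The number of other edges meeting its vertices is independent of its presence and has mean at most $sD$. Therefore
\[
\Pr[i\in H']\le s_0^{s_0+1}D^{s_0}\biggl(\frac{es_0D}{\sigma^2D^2-s_0}\biggr)^{\sigma^2D^2-s_0}
=\exp\bigl(-(\sigma^2+o(1))D^2\log D\bigr).
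\]
As $n/d=\exp((\theta^2+o(1))D^2\log D)$, we obtain $\E|H'|=o(d)$. Together with \eqref{eq:bulk}, this shows that with probability tending to one $\A$ is within $(\sigma+(2C_0+1)\sqrt\delta+o(1))D$ of a matrix of rank at most $d$. For small $\delta$, this distance is eventually less than $\tau D$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:count}(b)]
Put $k=\lceil\tau^2D^2\rceil$. We find an induced subgraph consisting of $d$ disjoint stars with $k$ leaves each. This subgraph has the eigenvalue $\sqrt k\ge\tau D$ with multiplicity $d$, so Cauchy interlacing proves the claim.

Fix $\sigma\in(\tau,\theta)$. For large $n$ we have $d/n\le\exp(-\sigma^2D^2\log D)$. In particular, $dD^a/n\to0$ for every fixed $a$, and $k\rho\to0$. Split $[n]$ into fixed halves $I$ and $J$, and let $c=\frac1{10}\iint\kappa\,dF\,dF>0$. By the law of large numbers, $\sum_{i\in I,j\in J}K_{ij}\ge2cnD$ with probability tending to one. Row sums of $\K$ are at most $D$, so the set $I_0=\{i\in I:\sum_{j\in J}K_{ij}\ge cD\}$ then has at least $cn$ elements. Condition on positions for which this holds.

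For $i\in I_0$, let $N_i$ be the set of neighbors of $i$ in $J$. These sets are independent. Fix $i$, and let $E_l$ be the $l$th elementary symmetric polynomial in the odds $o_j=K_{ij}/(1-K_{ij})\le2\rho$, $j\in J$. For $1\le l\le k$ and large $n$,
\[
lE_l\ge E_{l-1}\Bigl(\sum_jo_j-2(l-1)\rho\Bigr)\ge\frac{cD}2E_{l-1}.
\]
It follows that
\begin{align}
\Pr[|N_i|=k]&=E_k\prod_{j\in J}(1-K_{ij})\ge e^{-2D}\Bigl(\frac{cD}{2k}\Bigr)^k=\exp\bigl(-(\tau^2+o(1))D^2\log D\bigr),\label{eq:star}\\
\Pr\bigl[j\in N_i\bigm||N_i|=k\bigr]&\le\frac{o_jE_{k-1}}{E_k}\le\frac{4k}{cn}.\label{eq:leaf}
\end{align}
By \eqref{eq:star}, the expected number of $i\in I_0$ with $|N_i|=k$, divided by $d$, tends to infinity. By independence and Chebyshev's inequality, there are at least $2d$ such vertices with probability tending to one.

Condition on all the sizes $|N_i|$, and consider the stars $\{i\}\cup N_i$ of the first $2d$ such vertices. The sets $N_i$ are still independent, and the edges inside $I$ and inside $J$ have not been examined. Discard a star if it shares a leaf with another one. Discard it also if an edge inside $I$ or inside $J$ joins one of its vertices to a vertex of any of the $2d$ stars, itself included. By \eqref{eq:leaf}, a given star is discarded with probability at most
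\[
2dk\cdot\frac{4k}{cn}+2d(k+1)^2\rho=O(dD^5/n)=o(1).
\]
By Markov's inequality, at least $d$ stars remain with probability tending to one. They are disjoint, and their union is an induced subgraph.
\end{proof}

\end{document}
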